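\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\Large Tight approximation thresholds for three geometric $k$-Center variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometry sometimes allows better approximations for $k$-Center problems than general metrics do. Angelidakis, Sergeev and Westermark (2021) lowered the factor $3$ to $1+\sqrt3$ for Robust Euclidean $k$-Supplier, and to $2.5$ for Matroid Center on the real line. We study how far such improvements extend. All optimality statements assume $\mathtt{P}\neq\mathtt{NP}$ and concern norms in which distances can be compared efficiently.

For $k$-Supplier, with or without outliers, we characterize the finite-dimensional normed spaces in which the factor $3$ can be improved: they are those whose unit ball has no three points at pairwise distance $2$. In the plane normed by the regular dodecagon, the optimal factor is exactly $1+\sqrt3$. Every algebraic number in $[1+\sqrt3,3]$ is the optimal factor for some polygonal norm.

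For two other problems with outliers, in which centers are input points, geometry does not help. The factor $2$ for Robust $k$-Center is optimal in every normed space of dimension at least two, including the Euclidean plane. The factor $3$ for Robust Matroid Center is optimal on the real line. We do not determine the threshold of Euclidean $k$-Supplier itself, but we show that the $\sqrt7$ bound of Feder and Greene (1988) is exact for a promise version with separated solutions.
\end{abstract}

\section{Introduction}

In a $k$-Center problem, one covers a finite set of points by a few balls of a common radius, which should be as small as possible. For a set $S$ in a metric space, let $B_X(S,r)$ be the set of points of $X$ within distance $r$ of $S$. As in~\cite{ASW}, several points may share a location. We consider the following variants, all of which allow outliers.

\begin{definition}[Robust $k$-Supplier and Robust $k$-Center]
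The input consists of finite sets $X$ of clients and $F$ of facilities in a metric space, and integers $k$ and $p$. We seek $S\subseteq F$ with $|S|\le k$ and $|B_X(S,r)|\ge p$, for the smallest possible $r$. The case $p=|X|$ is $k$-Supplier, and the case $F=X$ is Robust $k$-Center.
\end{definition}

\begin{definition}[Robust Matroid Center]
The input consists of a finite set $X$ in a metric space, a matroid on $X$ and an integer $p$. We seek an independent set $S$ with $|B_X(S,r)|\ge p$, for the smallest possible $r$. The case $p=|X|$ is Matroid Center.
\end{definition}

On general metrics, the optimal factors are $3$ for (Robust) $k$-Supplier~\cite{HS,CKMN}, $2$ for Robust $k$-Center~\cite{CGK,HPST}, and $3$ for (Robust) Matroid Center~\cite{CLLW,HPST,CN,Thejaswi}.

Less is known in geometric settings. Feder and Greene~\cite{FG} proved that the factor $2$ for $k$-Center is optimal in the $\ell_1$ and $\ell_\infty$ planes. In the Euclidean plane, their lower bound for $k$-Center is a constant below $2$, and their lower bound for $k$-Supplier is $\sqrt7$. Nagarajan, Schieber and Shachnai~\cite{NSS} gave a $(1+\sqrt3)$-approximation for Euclidean $k$-Supplier. It was extended to outliers by Angelidakis, Sergeev and Westermark~\cite{ASW} and by Lee, Nagarajan and Wang~\cite{LNW}. For Matroid Center on the real line, Chen et al.~\cite{CLLW} proved a lower bound of $2$, and~\cite{ASW} gave a $2.5$-approximation.

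These results raise three questions. Which geometries help for $k$-Supplier? Is an intermediate factor such as $1+\sqrt3$ ever the right answer? Does geometry help for the other robust problems?

\paragraph{Our results.} Throughout, a normed space is $\mathbb{R}^d$ with a fixed norm for which the lengths of rational vectors can be compared in polynomial time. Input points are rational. We associate two constants with the norm:
\[
\rho=\max_{\|z_1\|,\|z_2\|,\|z_3\|\le1}\ \min_{i\ne j}\|z_i-z_j\|,
\qquad
\sigma=\max_{\|z_1\|=\|z_2\|=\|z_3\|=1}\ \min_{i\ne j}\|2z_i-z_j\|.
\]
A problem has \emph{threshold} $\tau$ if it has a polynomial-time $\tau$-approximation and is $\mathtt{NP}$-hard to approximate within $\tau-\varepsilon$ for every $\varepsilon>0$.

\begin{theorem}\label{thm:norms}
In every normed space of dimension at least $2$, Robust $k$-Supplier has a $(1+\rho)$-approximation, and $k$-Supplier is $\mathtt{NP}$-hard to approximate within $\sigma-\varepsilon$ for every $\varepsilon>0$. Moreover, $\sigma\ge\max\{2,2\rho-1\}$. Hence, if $\mathtt{P}\ne\mathtt{NP}$, either problem admits a constant factor below $3$ if and only if $\rho<2$. In the plane, $\rho=2$ holds exactly when the unit ball is a parallelogram or a hexagon.
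\end{theorem}

Thus the best possible improvement over $3$ lies between $2-\rho$ and $2(2-\rho)$. (On the line, $\rho=1$ and the algorithm applies too.) The condition $\rho<2$ is the three-point case of Kottman's $P$-convexity~\cite{Kottman}. For some norms, the two bounds of Theorem~\ref{thm:norms} meet.

\begin{theorem}\label{thm:dodecagon}
In the plane whose unit ball is a regular dodecagon, $k$-Supplier and Robust $k$-Supplier have threshold $1+\sqrt3$. More generally, for every algebraic $\tau\in[1+\sqrt3,3]$, there is a polygonal norm on the plane for which both have threshold $\tau$.
\end{theorem}

The regular dodecagon norm is within a factor $1/\cos15^\circ<1.036$ of the Euclidean norm. It also satisfies $\rho=\sqrt3$, which is the only geometric fact used by the $k$-Supplier algorithm of~\cite{ASW}. So that fact alone cannot give a factor below $1+\sqrt3$, unless $\mathtt{P}=\mathtt{NP}$.

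For the other two robust problems, the algorithms for general metrics are already optimal.

\begin{theorem}\label{thm:center}
Robust $k$-Center has threshold $2$ in every normed space of dimension at least $2$, and in particular in the Euclidean plane.
\end{theorem}

\begin{theorem}\label{thm:line}
Robust Matroid Center has threshold $3$ on the real line, even for partition matroids with all capacities equal to $1$.
\end{theorem}

In particular, the $2.5$-approximation of~\cite{ASW} cannot be extended to outliers unless $\mathtt{P}=\mathtt{NP}$.

Our last result explains why reductions of this kind stop at $\sqrt7$ in Euclidean space. Call a set $S$ of at most $k$ facilities an \emph{$\alpha$-separated solution of radius $r$} if $B_X(S,r)=X$ and no distance between a client and a member of $S$ lies in $(r,\alpha r]$.

\begin{theorem}\label{thm:separated}
Suppose we are given a Euclidean $k$-Supplier instance and a number $r>0$, with the promise that an $\alpha$-separated solution of radius $r$ exists. If $\alpha\ge\sqrt7$, then a solution of radius $r$ can be found in polynomial time, even when the dimension is part of the input. For every fixed $1\le\alpha<\sqrt7$, it is $\mathtt{NP}$-hard to find a solution of radius $\alpha r$, even in the plane.
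\end{theorem}

\paragraph{Note.} We do not close the two gaps left in~\cite{ASW}. The best factor for Euclidean $k$-Supplier without a promise still lies between $\sqrt7$ and $1+\sqrt3$. We also do not improve the factor $2.5$ for Matroid Center on the line without outliers.

\paragraph{Overview of techniques.} The algorithm in Theorem~\ref{thm:norms} is that of~\cite{ASW}, with $\sqrt3$ replaced by $\rho$.

The lower bounds in normed spaces follow the plan of Feder and Greene~\cite{FG}, in which the edges of a planar graph become long chains of alternating clients and facilities. We observe that a chain which bends slowly has a gap close to $3$ in every norm. Only the junctions of three chains matter, and the best junction made of three straight rays has gap $\sigma$. In the dodecagon norm, the vectors $z_i$ and $z_i-z_j$ point to the two ends of one side of the unit ball. Their lengths therefore add, which gives $\sigma=1+\rho$.

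For Theorems~\ref{thm:center} and~\ref{thm:line}, we use the standard device of duplicating clients, so that unopened facilities can be discarded as outliers. Theorem~\ref{thm:separated} rests on an inequality showing that no Euclidean junction, straight or not, has a gap above $\sqrt7$.

\paragraph{Organization of material.} Section~\ref{sec:framework} reviews the algorithmic framework. Section~\ref{sec:norms} proves Theorems~\ref{thm:norms}, \ref{thm:dodecagon} and~\ref{thm:center}. Sections~\ref{sec:line} and~\ref{sec:separated} prove Theorems~\ref{thm:line} and~\ref{thm:separated}.

\section{The edge cover framework}\label{sec:framework}

We restate the algorithm of~\cite{ASW} without reference to geometry. It combines the edge cover idea of~\cite{NSS}, the clustering of~\cite{HPST} and the round-or-cut method of~\cite{CN}. We use Theorem~5 of~\cite{ASW}: in a graph with nonnegative vertex weights, possibly with loops and parallel edges, one can find in polynomial time at most $k$ edges that cover the largest possible vertex weight.

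Call a pair $(r,R)$ \emph{admissible} if no facility is within distance $r$ of three clients whose pairwise distances all exceed $R$.

\begin{lemma}[implicit in~\cite{ASW}]\label{lem:framework}
Given a Robust $k$-Supplier instance and an admissible pair $(r,R)$, one can in polynomial time either find a solution of radius $r+R$ or certify that no solution of radius $r$ exists.
\end{lemma}

\begin{proof}
Let $P$ be the convex hull of the indicator vectors of those sets of at least $p$ clients that can be covered within radius $r$ by at most $k$ facilities. We run the ellipsoid method on $P$. A query point $x$ is easily separated unless $x\in[0,1]^X$ and $\sum_ux(u)\ge p$, so assume that both hold.

Repeatedly choose a remaining client $c$ of largest $x$-value, and remove the set $X_c$ of remaining clients within distance $R$ of it. The set $C$ of chosen clients satisfies $\sum_{c\in C}|X_c|\,x(c)\ge p$. By admissibility, each facility is within distance $r$ of at most two members of $C$. The facilities thus define edges and loops on $C$, and we give $c$ the weight $|X_c|$.

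If at most $k$ edges cover weight at least $p$, then their facilities form a solution of radius $r+R$. Otherwise, every $x'\in P$ satisfies $\sum_{c\in C}|X_c|\,x'(c)\le p-1$, and this inequality separates $x$. All inequalities have polynomial encoding length. So after polynomially many queries we have a solution or know that $P=\emptyset$~\cite[Theorem~6.4.9]{GLS}.
\end{proof}

\section{Thresholds for $k$-Supplier and Robust $k$-Center in normed spaces}\label{sec:norms}

Throughout this section, the dimension is at least $2$. We first record some properties of $\sigma$. Clearly $\sigma\le3$.

\begin{lemma}\label{lem:rays}
We have $\sigma\ge\max\{2,2\rho-1\}$. Moreover, if the unit vectors $z_1,z_2,z_3$ attain $\sigma$, then $\|az_i-bz_j\|\ge\sigma$ whenever $i\ne j$, $a,b\ge1$ and $\max\{a,b\}\ge2$.
\end{lemma}

\begin{proof}
The unit sphere is connected, so there are unit vectors $u,v$ with $\|u-v\|=1$. The unit vectors $w_1=u$, $w_2=v-u$ and $w_3=-v$ sum to zero. For $\{i,j,l\}=\{1,2,3\}$, we get $\|2w_i-w_j\|=\|3w_i+w_l\|\ge2$. Hence $\sigma\ge2$.

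To prove $\sigma\ge2\rho-1$, we may now assume $\rho>1$. Let $w_1,w_2,w_3$ attain $\rho$; none of them is zero. For $j\ne1$, the convex function $t\mapsto\|tw_1-w_j\|$ is at most $1$ at $t=0$ and at least $\rho$ at $t=1$. It is therefore nondecreasing for $t\ge1$. So we may scale $w_1$, and then $w_2$ and $w_3$, to unit length without decreasing any distance. Then
\[
\|2w_i-w_j\|\ge2\|w_i-w_j\|-\|w_j\|\ge2\rho-1.
\]

For the last claim, assume by symmetry that $a\ge b$. If $a\ge2b$, then
\[
\|az_i-bz_j\|=\left\|\tfrac a2(2z_i-z_j)+\left(\tfrac a2-b\right)z_j\right\|\ge\tfrac a2(\sigma-1)+b\ge\sigma.
\]
If $a<2b$, then
\[
\|az_i-bz_j\|=\|b(2z_i-z_j)-(2b-a)z_i\|\ge b(\sigma-2)+a\ge\sigma.\qedhere
\]
\end{proof}

Our main tool is the following embedding, which we construct in Section~\ref{sec:embedding}.

\begin{lemma}\label{lem:embedding}
Fix $0<\eta<1$. Let $G$ be a planar graph whose degrees all lie in $\{1,2,3\}$. In polynomial time one can compute a graph $H$, obtained by subdividing each edge of $G$ a positive even number of times, and rational points $f_v$ for $v\in V(H)$ and $c_e$ for $e\in E(H)$, such that:
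\begin{enumerate}
\item $\|f_v-c_e\|\le1+\eta$ if $v\in e$;
\item $\|f_v-c_e\|\ge\sigma-\eta$ if $v\notin e$;
\item $\|c_e-c_{e'}\|\ge2-\eta$ for $e\ne e'$, unless $e$ and $e'$ share a vertex of $G$.
\end{enumerate}
\end{lemma}

Vertex Cover is $\mathtt{NP}$-hard on such graphs $G$~\cite{GJ}. Subdividing an edge twice increases the minimum size of a vertex cover by exactly one. Hence it is $\mathtt{NP}$-hard to decide whether $H$ has a vertex cover of a given size $k$.

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
The algorithm tries every client--facility distance $r$ and every client--client distance $R$, including $R=0$. It applies Lemma~\ref{lem:framework} to each admissible pair and returns the best solution found. Consider $r=\mathtt{OPT}$ and the largest candidate $R\le\rho r$. Among any three clients within distance $r$ of a facility, two are at distance at most $\rho r$, and hence at most $R$. So this pair is admissible, and it gives radius at most $(1+\rho)\mathtt{OPT}$.

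For the lower bound, take the points $f_v$ as facilities and the points $c_e$ as clients. A vertex cover of size $k$ gives a solution of radius $1+\eta$, by property~(1). A solution of radius below $\sigma-\eta$ is a vertex cover, by property~(2). Choosing $\eta$ small proves hardness within $\sigma-\varepsilon$. If $\rho<2$, then the algorithm has a factor below $3$. If $\rho=2$, then $\sigma=3$ by Lemma~\ref{lem:rays}.

Finally, consider a plane with $\rho=2$, attained by $z_1,z_2,z_3$. For $i\ne j$, the segment from $z_i$ to $-z_j$ lies in the unit ball and its midpoint has norm $1$. So the whole segment lies on the unit circle. The polygonal path $z_1,-z_2,z_3,-z_1$ therefore runs along the unit circle and covers at least one of the two arcs from $z_1$ to $-z_1$. By central symmetry, six segments cover the circle, so the unit ball is a parallelogram or a hexagon. Conversely, three vertices of a parallelogram, or three alternate vertices of a centrally symmetric hexagon, are at pairwise distance $2$.
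\end{proof}

The algorithm needs only the order of the distances, so it also applies in unbounded dimension when that order is given. For example, consider $\ell_q$ with $1<q<\infty$, and put $a=\max\{q,q/(q-1)\}$. For a triple attaining $\rho$, Clarkson's inequalities~\cite{Clarkson} give $\|z_1+z_j\|^a\le2^a-\rho^a$ for $j=2,3$. Since $\rho\le\|z_1+z_2\|+\|z_1+z_3\|$, we obtain $\rho\le2(1+2^{-a})^{-1/a}<2$ in every dimension.

\begin{proof}[Proof of Theorem~\ref{thm:center}]
A $2$-approximation exists on all metrics~\cite{CGK,HPST}. For the lower bound, let $X$ contain one copy of each $f_v$ and $N=|V(H)|+1$ copies of each $c_e$. Set $p=N|E(H)|$. A solution covers $p$ points if and only if it covers every location $c_e$. In particular, a vertex cover of size $k$ gives a solution of radius $1+\eta$.

Conversely, consider a solution of radius below $2-\eta$. By property~(2) and $\sigma\ge2$, a center $f_v$ covers only points $c_e$ with $v\in e$. Now consider a center at $c_e$. At most one endpoint of $e$ is a vertex of $G$. Let $v$ be that endpoint if it exists, and either endpoint otherwise. By property~(3), this center covers only points $c_{e'}$ with $v\in e'$. Replacing each center by its vertex $v$ gives a vertex cover of size at most $k$. Choosing $\eta$ small completes the proof.
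\end{proof}

\subsection{Proof of Theorem~\ref{thm:dodecagon}}

Write $e(\theta)=(\cos\theta,\sin\theta)$. For $\sqrt3/2\le s\le1$, let $K_s$ be the convex hull of the twelve points
\[
e(60^\circ j)\quad\text{and}\quad s\cdot e(30^\circ+60^\circ j),\qquad j=0,\dots,5.
\]
In this range of $s$, the segment between any two angularly consecutive points lies on the boundary of $K_s$. Hence the norm $\|\cdot\|_{K_s}$ with unit ball $K_s$ is linear on each of the twelve corresponding cones. The polygon $K_1$ is the regular dodecagon.

\begin{lemma}\label{lem:dodecagon}
Among any three points of $K_1$, there are two points $x,y$ with $\|x-y\|_{K_1}\le\sqrt3$.
\end{lemma}

\begin{proof}
This is clear if one of the points is the origin. Otherwise, two of them, $x$ and $y$, form an angle of at most $120^\circ$ at the origin. The norm is the maximum of twelve linear functionals, one for each side of $K_1$. We fix one of them, $\varphi$, and show that $\varphi(x-y)\le\sqrt3$.

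Measure angles from the midpoint of the side on which $\varphi=1$. Let $b(\theta)$ be the boundary point at angle $\theta$, and let $h(\theta)=\varphi(b(\theta))$. The function $h$ is even by symmetry, and it is nonincreasing on $[0^\circ,180^\circ]$ by convexity. Since $K_1$ is invariant under rotation by $30^\circ$,
\[
b(\theta)-b(\theta+120^\circ)=\sqrt3\,b(\theta-30^\circ).
\]
Therefore $h(\theta)-h(\theta+120^\circ)\le\sqrt3$ for every $\theta$.

If $\varphi(x)\le0$ or $\varphi(y)\ge0$, then $\varphi(x-y)\le1$. Otherwise, let $\theta_x,\theta_y\in[0^\circ,180^\circ]$ be the unsigned angles of $x$ and $y$. Then $\varphi(x)\le h(\theta_x)$, $\varphi(y)\ge h(\theta_y)$ and $\theta_y\le\theta_x+120^\circ$. For $\theta=\min\{\theta_x,60^\circ\}$, we have $\theta\le\theta_x$ and $\theta_y\le\theta+120^\circ\le180^\circ$. Thus
\[
\varphi(x-y)\le h(\theta)-h(\theta+120^\circ)\le\sqrt3.\qedhere
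\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dodecagon}]
Take the norm with unit ball $K_s$, where $s=\sqrt3/(\tau-1)$. Its vertices are fixed algebraic points, so lengths can be compared in polynomial time. Since $sK_1\subseteq K_s\subseteq K_1$, Lemma~\ref{lem:dodecagon} gives $\rho\le\sqrt3/s$. Hence $1+\rho\le\tau$.

Now let $z_i=e(120^\circ i)$ for $i=1,2,3$. For $j\ne i$, we have $z_i-z_j=\sqrt3\,e(120^\circ i\pm30^\circ)$. This vector has norm $\sqrt3/s$ and lies in a common cone of linearity with $z_i$. Therefore
\[
\|2z_i-z_j\|_{K_s}=\|z_i\|_{K_s}+\|z_i-z_j\|_{K_s}=1+\sqrt3/s=\tau.
\]
So $\sigma\ge\tau$, and the claim follows from Theorem~\ref{thm:norms}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embedding}}\label{sec:embedding}

Let $z_1,z_2,z_3$ attain $\sigma$. Since $\sigma\ge2$, they are distinct unit vectors, so none is a positive multiple of another. Choose a rational basis of $\mathbb{R}^d$ such that the projection $\pi$ onto the first two coordinates maps them to nonzero vectors with three different directions. A generic basis has this property. We identify $\mathbb{R}^2$ with the span of the first two basis vectors. An \emph{arc} is an injective $C^1$ curve with nonvanishing derivative. All lengths are measured in the given norm.

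\paragraph{The tiles.} Call the midpoints of the four sides of the square $[-\frac12,\frac12]^2$ its \emph{gates}. For every two gates, fix an arc in the square that joins them. For every three gates, fix three arcs in $\mathbb{R}^d$ from the origin to these gates. The $i$-th of them starts with a straight segment in direction $z_i$, and their projections meet only at the origin. We require that the projection of each arc meets the boundary of the square only at its gates. Near a gate, the arc is a segment of the coordinate axis through that gate.

To construct the three arcs, match the directions $\pi(z_i)$ with the gates in cyclic order. In polar coordinates, let the radius grow while the three angles pass smoothly, by a common convex combination, from their initial to their final values. This preserves the cyclic order, so the projections stay disjoint. Meanwhile, bring the other $d-2$ coordinates smoothly to zero.

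\paragraph{The drawing.} A planar graph of maximum degree at most $4$ has a planar orthogonal grid drawing of polynomial area, which can be computed in polynomial time~\cite{Valiant}. Take such a drawing of $G$, and replace it around each used grid point by the appropriate tile. At a vertex of degree below $3$, use only some of the three arcs. Every edge of $G$ becomes an arc, and different edges meet only at common endpoints.

Scale this drawing by a large integer $\Lambda$, to be chosen independently of $G$. Divide each scaled tile arc, of length $L$, into $n$ steps of equal length, where $L\le n<L+4$. On each edge of $G$, choose $n\equiv2\pmod4$ for one tile arc and $n\equiv0\pmod4$ for the others. All steps have length at most $1$, and their lengths tend to $1$ uniformly as $\Lambda\to\infty$.

Along each edge of $G$, label the division points alternately as points $f_v$ and points $c_e$, starting with a point $f_v$. The number of steps on the edge is $2$ modulo $4$. So the edge also ends with a point $f_v$, and it has an even number of such points in its interior. This number is positive for large $\Lambda$. This defines $H$, and $\|f_v-c_e\|\le1$ whenever $v\in e$.

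\paragraph{The distances.} We claim that, for large enough $\Lambda$ and every $G$, any two division points $x,x'$ with $\|x-x'\|\le4$ satisfy one of the following.
\begin{itemize}
\item[(a)] They lie $m$ steps apart on one edge of $G$, and $\|x-x'\|\ge m-\eta/3$.
\item[(b)] They lie $a\ge1$ and $b\ge1$ steps from a vertex of $G$, on edges leaving it in different directions $z_i$ and $z_j$, and $\|x-x'\|\ge\|az_i-bz_j\|-\eta/3$.
\end{itemize}

Suppose there are counterexamples with $\Lambda\to\infty$. There are only finitely many patterns of $3\times3$ tiles. After translating and passing to a subsequence, the unscaled points therefore lie in one fixed pattern and converge to a common point $w$ of its central tile.

If $w$ is not a vertex of $G$, then the drawing near $w$ is a single arc. Its derivative is continuous, so the ratio of chord length to arc length tends to $1$. Hence $m$ is bounded and $\|x-x'\|-m\to0$, so (a) eventually holds.

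If $w$ is a vertex of $G$, then both points eventually lie on the straight segments at $w$. If they lie on the same segment, then (a) follows as before. Otherwise, $x-x'=a\delta z_i-b\delta'z_j$ with $i\ne j$ and step lengths $\delta,\delta'\to1$. The integers $a$ and $b$ are bounded, because $z_i$ is not a positive multiple of $z_j$. So (b) eventually holds. In each case we reach a contradiction, which proves the claim.

We now verify properties~(2) and~(3) with $\eta/3$ in place of $\eta$. Pairs at distance above $4$ need no argument. For $f_v$ and $c_e$ with $v\notin e$, case (a) has $m\ge3\ge\sigma$. In case (b), one of $a,b$ is even, so Lemma~\ref{lem:rays} applies. For $c_e\ne c_{e'}$, case (a) has $m\ge2$. In case (b), either $a=b=1$, so that $e$ and $e'$ share a vertex of $G$, or Lemma~\ref{lem:rays} gives $\|az_i-bz_j\|\ge\sigma\ge2$.

Finally, move each division point by at most $\eta/3$ to a rational point, leaving the gates in place. Properties (1)--(3) then hold. Since $\Lambda$ is a constant, there are only finitely many divided tiles, and their rational points can be stored in a fixed table. The construction thus runs in polynomial time. \qed

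\section{The threshold for Robust Matroid Center on the real line}\label{sec:line}

The reduction below links gadgets through parts of size two, as do Chen et al.~\cite{CLLW}. Lee, Nagarajan and Wang~\cite{LNW} proved a related lower bound of $3$ for Matroid Supplier, using polygons in the Euclidean plane.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
A $3$-approximation exists on all metrics~\cite{HPST,CN}. For the lower bound, we use the fact that satisfiability is $\mathtt{NP}$-hard for CNF formulas in which each variable occurs at most three times~\cite{Tovey}. After eliminating pure literals and negating variables, each variable has one negative occurrence and one or two positive occurrences.

We use \emph{light points} and \emph{heavy locations}. Each heavy location carries $N$ points, where $N$ exceeds the number of light points. We set $p$ to $N$ times the number of heavy locations, so a solution must cover every heavy location. Each gadget below has its own offset $o$, which is a multiple of $10$.
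\begin{itemize}
\item For a variable, place a light point at $o$ for its first positive occurrence, a heavy location at $o+1$, and a light point at $o+2$ for its negative occurrence. If it has a second positive occurrence, add a heavy location at $o+3$ and a light point for that occurrence at $o+4$.
\item For a clause, place one light point at $o$ for each of its literals, and a heavy location at $o+1$.
\item One further gadget consists of a single heavy location at $o$.
\end{itemize}
The two light points of each occurrence form one part of the matroid. All points at heavy locations form one more part. Every part has capacity $1$.

Given a satisfying assignment, open the clause point of each true occurrence, the variable point of each false occurrence, and one point in the last gadget. This is a solution of radius $1$.

Conversely, consider a solution of radius below $3$. The last gadget uses up the heavy part. So every other heavy location is served by a light point at distance $1$. Set a variable to true exactly when its point at $o+2$ is open. If that point is closed, then the variable points of all its positive occurrences are open. Thus the variable point of every false occurrence is open, and its clause point is closed. Each clause has an open point, so it has a true literal.

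Hence $\mathtt{OPT}\le1$ if the formula is satisfiable, and $\mathtt{OPT}\ge3$ otherwise.
\end{proof}

\section{Euclidean $k$-Supplier with a separated solution}\label{sec:separated}

In this section, the norm is Euclidean and the dimension is arbitrary. The algorithm rests on the following inequality.

\begin{lemma}\label{lem:junction}
Let $u_1,u_2,u_3$ lie in a ball of radius $1$, and let $\|g_i-u_i\|\le1$ for $i=1,2,3$. Then $\|g_i-u_j\|\le\sqrt7$ for some $i\ne j$.
\end{lemma}

\begin{proof}
Let $c$ be the centroid of the $u_i$, and put $w_i=u_i-c$ and $v_i=g_i-u_i$. The centroid minimizes the sum of squared distances to the $u_i$, so $\sum_i\|w_i\|^2\le3$. Summing over the six ordered pairs and using the Cauchy--Schwarz inequality,
\[
\sum_{i\ne j}\|g_i-u_j\|^2
=6\sum_i\|w_i\|^2+2\sum_i\|v_i\|^2+6\sum_i\langle v_i,w_i\rangle
\le18+6+18=42.
\]
So one of the six terms is at most $7$.
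\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Let $\alpha\ge\sqrt7$, and scale so that $r=1$. Delete every facility whose distance to some client lies in $(1,\sqrt7]$. The promised solution survives. For a client $u$, let $\Gamma(u)$ be the set of remaining facilities within distance $1$ of $u$. While two different remaining clients satisfy $\Gamma(u')\subseteq\Gamma(u)$, delete $u$. A set of remaining facilities that covers the remaining clients within distance $1$ also covers the deleted ones.

We claim that each remaining facility covers at most two remaining clients. Suppose instead that $f\in\Gamma(u_1)\cap\Gamma(u_2)\cap\Gamma(u_3)$. For all $i\ne j$, there is a facility $g_{ij}\in\Gamma(u_i)\setminus\Gamma(u_j)$. It satisfies $\|g_{ij}-u_j\|>\sqrt7$, and hence $\|u_i-u_j\|>\sqrt7-1>\sqrt2$.

Let $l$ be the third index, and suppose that $g_{ij}\in\Gamma(u_l)$. By the parallelogram law, both $f$ and $g_{ij}$ are within distance
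\[
\sqrt{1-\|u_i-u_l\|^2/4}<1/\sqrt2
\]
of the midpoint of $u_i$ and $u_l$. Then $\|g_{ij}-u_j\|\le\|g_{ij}-f\|+1<\sqrt2+1<\sqrt7$, which is false. So $g_{ij}$ is at distance more than $\sqrt7$ from both $u_j$ and $u_l$. The facilities $g_{12},g_{23},g_{31}$ now contradict Lemma~\ref{lem:junction}, and the claim follows.

The remaining facilities are therefore edges and loops on the remaining clients. A minimum edge cover can be found in polynomial time. By the promise it has size at most $k$, and it is a solution of radius $1$.

For $\alpha<\sqrt7$, we recover the bound of~\cite{FG}. Three unit vectors at angles of $120^\circ$ show that $\sigma\ge\sqrt7$ in the Euclidean plane. Choose a rational $\eta>0$ with $\alpha(1+\eta)<\sqrt7-\eta$, put $r=1+\eta$, and take the instance from the proof of Theorem~\ref{thm:norms}. Every vertex cover of $H$ of size at most $k$ is an $\alpha$-separated solution of radius $r$. Every solution of radius $\alpha r$ is a vertex cover of size at most $k$. So an algorithm for the promise problem would decide Vertex Cover on $H$.
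\end{proof}

\end{document}
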